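# The Exact Noise Threshold for Common Solutions of Split Variational Inclusion and Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, the split variational inclusion problem with an equilibrium constraint is studied for noisy data, so that a common solution need not exist. We assume that some point within scaled distance $D$ of the starting point has resolvent residual at most $\delta$, where $D\ge4\delta>0$. The worst-case number of resolvent evaluations needed to reach residual $\varepsilon$ is shown to change abruptly at $\varepsilon_*=\sqrt{\delta(D+\delta)}$. For $\varepsilon>\varepsilon_*$, this number is bounded independently of the dimension, and we find its order for deterministic methods in high dimension. A self-adaptive algorithm comes within any prescribed factor greater than one of $\varepsilon_*$ without knowing the operator norm, $D$ or $\delta$. For $\delta<\varepsilon<\varepsilon_*$, every method, deterministic or randomized, needs exponentially many evaluations in the dimension, and we determine the base of the exponential exactly. Applications are given to inexact resolvents, common fixed points and split convex optimization.

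## 1. Introduction

Let $H_1$, $H_2$ be real Hilbert spaces and $C\subset H_1$ be nonempty, closed and convex. For a bifunction $\phi:C\times C\to\mathbb R$, the *equilibrium problem* [1] asks for a point of the set

$$\mathrm{EP}(\phi)=\{x\in C:\phi(x,y)\ge0\text{ for all }y\in C\}.$$

The *split variational inclusion problem* [2,3] grew out of the split feasibility problem [4]. Its data are a bounded linear operator $A:H_1\to H_2$ and maximal monotone operators $B_1$ on $H_1$ and $B_2$ on $H_2$. Tang and Cho [5] combined the two into the following problem (SMVIEP):

$$\text{Find }x\in\mathrm{EP}(\phi)\text{ such that }0\in B_1(x)\text{ and }0\in B_2(Ax).\tag{1}$$

In terms of the resolvents recalled in Section 2, the solutions of (1) are the zeros of the *residual*

$$R(x)=\big(x-T_rx,\;x-J_\lambda^{B_1}x,\;Ax-J_\lambda^{B_2}Ax\big).\tag{2}$$

Following Polyak [6] and López et al. [7], the algorithms of [5] compute their step sizes from squared residuals, so that $\|A\|$ is not needed. Their analysis assumes that (1) has a solution. However, the applications, including the signal recovery model in [5], involve noise, and arbitrarily small noise can remove all common solutions. What survives is an approximate solution. Put $\ell=\sqrt{2+\|A\|^2}$ and let $x_0$ be the starting point. We assume the following:

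**(N)** There is $z\in H_1$ with $\|R(z)\|\le\delta$ and $\ell\|z-x_0\|\le D$.

This holds whenever the three resolvents are jointly and uniformly within $\delta$ of those of a problem solved by such a point $z$. For instance, replacing $B_i$ by $B_i(\cdot-a)-b$ changes its resolvent by at most $\|a\|+\lambda\|b\|$. We ask how small a residual can be computed under (N), and at what cost.

In the known cases, the noise level $\delta$ itself can be approached. For split feasibility, the squared residual is convex and can be minimized in the inconsistent case (see Byrne [8] and the survey [9]). For a single nonexpansive mapping, optimal rates are known with and without a fixed point (see Park and Ryu [10,11]; for higher-order information, see Jang and Ryu [12]). Results on summable errors, beginning with Rockafellar [13], do not cover persistent noise.

The squared residuals of general maximal monotone operators are described as convex in [5], which would suggest the same answer for (1). They need not be convex: for $B=\partial|\cdot|$ on $\mathbb R$, we have $|x-J^B_\lambda x|^2=\min\{|x|,\lambda\}^2$. We show that the answer is governed instead by

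$$\varepsilon_*=\sqrt{\delta(D+\delta)}.\tag{3}$$

For $D\ge4\delta>0$, and for methods that access $\phi$, $B_1$, $B_2$ only through their resolvents, we prove the following worst-case statements.

1. For $\varepsilon>\varepsilon_*$, residual $\varepsilon$ is reached in every Hilbert space with $O\big(1+\frac D\delta\log\frac{\varepsilon^2}{\varepsilon^2-\varepsilon_*^2}\big)$ evaluations. In high dimension, this order is optimal for deterministic methods.
2. For $\delta<\varepsilon<\varepsilon_*$ and $H_1=\mathbb R^d$, the optimal number of evaluations is $\theta^{-d+o(d)}$, with or without randomization. The number $\theta<1$ is given by an explicit equation.
3. The same threshold occurs in split convex optimization. Up to an additive $\delta$, it also occurs for consistent problems whose resolvents are evaluated with error $\delta$.

Thus, for $D=1$, an efficient method can guarantee only about half as many correct digits in the residual as there are in the data.

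Square-root estimates for approximate fixed points are classical (see Zarantonello [14] and Bruck [15]). Our contribution is to show that this loss is forced on all efficient methods, with its exact constant and the exact exponential cost of reducing it. We use the resisting oracle and hidden region techniques of Nemirovski and Yudin [16], and a shift operator of the kind used in [10]. Related barriers for convex minimization with erroneous function values are due to Singer and Vondrák [17] and Risteski and Li [18].

Section 2 contains the tools. Section 3 presents the algorithms and proves the upper and lower bounds. Applications are given in Section 4 and examples in Section 5.

## 2. Preliminaries

**Definition 1.** A mapping $E$ on a Hilbert space is *firmly nonexpansive* if $\|Ex-Ey\|^2\le\langle Ex-Ey,x-y\rangle$ for all $x,y$. The *resolvent* of a maximal monotone operator $B$ with parameter $\lambda>0$ is $J_\lambda^B=(I+\lambda B)^{-1}$.

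**Remark 1.** We use the following standard facts (see [19] and [20], Chapter 12).

(1) $E$ is firmly nonexpansive if and only if $I-E$ is, and if and only if $I-2E$ is nonexpansive. The metric projection $P_W$ onto a nonempty closed convex set $W$ is firmly nonexpansive.

(2) For each $\lambda>0$, the everywhere defined firmly nonexpansive mappings are exactly the resolvents $J_\lambda^B$. The domain of $B$ is the range of $J_\lambda^B$.

(3) A maximal monotone operator with domain $\mathbb R^k$ is locally bounded and has closed graph. A continuous monotone mapping of $\mathbb R^k$ has a nearly convex range, so it is onto if its range lies in no half-space.

As usual, the bifunction satisfies the following conditions for all $x,y,w\in C$:

- **(A1)** $\phi(x,x)=0$;
- **(A2)** $\phi(x,y)+\phi(y,x)\le0$;
- **(A3)** $\limsup_{t\downarrow0}\phi(x+t(w-x),y)\le\phi(x,y)$;
- **(A4)** $\phi(x,\cdot)$ is convex and lower semicontinuous.

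**Lemma 1** (see [21]). *For $r>0$ and $x\in H_1$, there is a unique $T_rx\in C$ with $\phi(T_rx,y)+\frac1r\langle y-T_rx,T_rx-x\rangle\ge0$ for all $y\in C$. The mapping $T_r$ is firmly nonexpansive and its fixed point set is $\mathrm{EP}(\phi)$.*

**Lemma 2** (Kirszbraun [22]). *A nonexpansive mapping from a subset of $\mathbb R^k$ into $\mathbb R^m$ has a nonexpansive extension to $\mathbb R^k$.*

**Lemma 3** (Rogers [23]). *There is an absolute constant $c_0$ such that, for $d\ge9$ and $0<\theta<1$, the unit ball of $\mathbb R^d$ is covered by at most $c_0d^{5/2}\theta^{-d}$ balls of radius $\theta$.*

**Lemma 4.** *Let $k\ge2$, $0<\theta<1$ and $c=\sqrt{1-\theta^2}$. For a unit vector $u\in\mathbb R^k$, put*

$$Y_u=\{x\in\mathbb R^k:\langle x,u\rangle\le c\|x\|\}.$$

*If $x$ is fixed and $u$ is uniformly distributed on the sphere, then $x\notin Y_u$ with probability at most $\frac12\theta^{k-1}$.*

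**Proof.** We may assume $x\neq0$. The probability is $\int_0^{\arcsin\theta}\sin^{k-2}s\,ds$ divided by $2\int_0^{\pi/2}\sin^{k-2}s\,ds$. Substituting $\sin s=\theta w$, the first integral becomes

$$\theta^{k-1}\int_0^1\frac{w^{k-2}\,dw}{\sqrt{1-\theta^2w^2}}\le\theta^{k-1}\int_0^{\pi/2}\sin^{k-2}s\,ds.\qquad\square$$

The following function will describe the trade-off between accuracy and cost. For $D\ge4\delta>0$ and $0\le\theta\le1$, define

$$\psi_\theta(a)=(1-\theta^2)a^2+\Big(\sqrt{\delta^2-a^2}+\theta\sqrt{a(D-a)}\Big)^2,\qquad\Psi(\theta)=\max_{0\le a\le\delta}\sqrt{\psi_\theta(a)}.\tag{4}$$

**Lemma 5.** *The function $\Psi$ is a continuous increasing bijection of $[0,1]$ onto $[\delta,\varepsilon_*]$, and*

$$\sqrt{\delta^2+\theta^2\delta D}\le\Psi(\theta)\le\delta+\theta\sqrt{\delta D}.\tag{5}$$

*For $\theta>0$, let $\alpha$ be a maximizer in (4) and put*

$$\beta=\sqrt{\delta^2-\alpha^2},\quad\sigma=\theta\sqrt{\alpha(D-\alpha)},\quad b=\beta+\sigma,\quad c=\sqrt{1-\theta^2}.\tag{6}$$

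*Then $0<\alpha<\delta$, $\Psi(\theta)^2=\alpha^2c^2+b^2$ and $\alpha\le b$.*

**Proof.** Expanding (4), we have

$$\psi_\theta(a)=\delta^2+\theta^2a(D-2a)+2\theta\sqrt{(\delta^2-a^2)a(D-a)}.\tag{7}$$

For $\theta>0$, the derivative in $a$ tends to $+\infty$ at $0$ and to $-\infty$ at $\delta$, so $0<\alpha<\delta$. By (7), $\Psi$ is continuous and strictly increasing, and $\Psi(0)=\delta$. The Cauchy–Schwarz inequality gives

$$\sqrt{(\delta-a)(\delta+a)}+\sqrt{a(D-a)}\le\sqrt{\delta(\delta+D)},\tag{8}$$

with equality at $a=\delta D/(D+2\delta)$. Hence $\Psi(1)=\varepsilon_*$. The upper bound in (5) follows from (7), and the lower bound from $\psi_\theta-\delta^2\ge\theta^2(\psi_1-\delta^2)$.

Finally, the equation $\psi_\theta'(\alpha)=0$ gives the equality in

$$\frac{\alpha\sigma}{\beta b}\le\frac\alpha\beta-\frac{c^2\alpha}{b}=\frac{\sigma(D-2\alpha)}{2\alpha(D-\alpha)}\le\frac{\sigma}{2\alpha}.$$

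Thus $2\alpha^2\le\beta b\le b^2$. $\square$

## 3. The Main Results

Fix $r,\lambda>0$. Let $K=H_1\times H_1\times H_2$ and define

$$Lx=(x,x,Ax),\qquad E=(I-T_r)\times(I-J_\lambda^{B_1})\times(I-J_\lambda^{B_2}).$$

Then $\|L\|=\ell$, the mapping $E$ is firmly nonexpansive on $K$, and $R(x)=E(Lx)$. Put $f(x)=\frac12\|R(x)\|^2$ and $F(x)=L^*R(x)$. For all $x,x'$, we have

$$\|R(x)-R(x')\|^2\le\langle R(x)-R(x'),L(x-x')\rangle=\langle F(x)-F(x'),x-x'\rangle.\tag{9}$$

**Definition 2.** A *method* is given $A,r,\lambda,x_0,D,\delta,\varepsilon$. In each *round*, it chooses a query $\xi\in K$ as an arbitrary measurable function of the earlier answers and, if randomized, of a random seed. It then receives $E(\xi)$, that is, one value of each resolvent. It *succeeds* once it has queried a point $Lx$ with $\|R(x)\|\le\varepsilon$.

Any proposed output can be tested in one additional round, so the last convention loses nothing. No restriction is placed on memory, step sizes or arithmetic work.

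Fix $\kappa>0$. Let $\mathcal P_d$ be the class of problems (1) with $H_1=\mathbb R^d$ and $\|A\|=\kappa$ that satisfy (A1)–(A4) and (N). Let $N_d(\varepsilon)$ be the least number of rounds within which some deterministic method succeeds on all of $\mathcal P_d$. Define $N_d^{\rm ran}(\varepsilon)\le N_d(\varepsilon)$ in the same way for randomized methods, requiring success with probability at least $1/2$ on each problem.

**Theorem 1.** *Let $D\ge4\delta>0$, $\kappa>0$ and $d\ge3$.*

*(1) If $\varepsilon>\varepsilon_*$ and $\Lambda=\log\dfrac{\varepsilon^2}{\varepsilon^2-\varepsilon_*^2}$, then*

$$\min\Big\{\frac{D\Lambda}{12\delta},\frac d6\Big\}\le N_d(\varepsilon)\le\Big\lceil\frac{3D\Lambda}{\delta}\Big\rceil.$$

*(2) If $\delta<\varepsilon<\varepsilon_*$ and $\theta\in(0,1)$ solves $\Psi(\theta)=\varepsilon$, then $N_d^{\rm ran}(\varepsilon)\ge\frac13\theta^{2-d}$ and*

$$\lim_{d\to\infty}N_d(\varepsilon)^{1/d}=\lim_{d\to\infty}N_d^{\rm ran}(\varepsilon)^{1/d}=\frac1\theta.$$

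The proof occupies the rest of this section. Sections 3.1–3.3 use only (9) and (N). They therefore hold for every nonzero bounded linear $L$ and every firmly nonexpansive $E$, with $\ell=\|L\|$.

### 3.1. Iterative Algorithms

The first algorithm is a simultaneous form of the self-adaptive schemes in [5,7]. The second is the anchored iteration of Browder [24] and Halpern [25] with a constant weight. Each step costs one round, and each algorithm returns the tested point of smallest residual.

**Algorithm 1.** Choose $\rho\in(0,4)$ and start at $x_0$.

*Iterative Step:* Compute

$$\gamma_k=\begin{cases}\dfrac{\rho f(x_k)}{\|F(x_k)\|^2},&F(x_k)\ne0,\\[1mm]0,&\text{otherwise},\end{cases}\qquad x_{k+1}=x_k-\gamma_kF(x_k).$$

**Algorithm 2.** Choose an anchor $y\in H_1$ and $t>0$, and set $y_0=y$.

*Iterative Step:* Compute

$$y_{k+1}=\frac1{1+t}\,y+\frac t{1+t}\Big(y_k-\frac{F(y_k)}{\ell^2}\Big).$$

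**Algorithm 3.** Choose a finite set $\mathcal Y\subset H_1$, a number $t>0$ and an integer $n_0$. Run $n_0$ steps of Algorithm 2 from each anchor $y\in\mathcal Y$.

### 3.2. Analysis of Algorithms 1 and 2 above the Threshold

**Lemma 6.** *If $g,v,\xi\in K$ satisfy $\|v\|\le\delta$ and $\|g-v\|^2\le\langle g-v,\xi\rangle$, then $\|g\|^2\le\langle g,\xi\rangle+\delta\|\xi\|+\delta^2$. In particular, under (N),*

$$\|R(x)\|^2\le\langle F(x),x-z\rangle+\delta\ell\|x-z\|+\delta^2\quad\text{for all }x\in H_1.\tag{10}$$

**Proof.** The hypothesis says that $\|\xi-2(g-v)\|\le\|\xi\|$. Hence $\|\xi-2g\|\le\|\xi\|+2\delta$, and squaring proves the first claim. For (10), use (9) with $g=R(x)$, $v=R(z)$ and $\xi=L(x-z)$. $\square$

**Theorem 2.** *Under (N), Algorithm 1 satisfies, for every $n\ge1$,*

$$\Big(1-\frac\rho4\Big)\min_{k<n}\|R(x_k)\|^2\le\varepsilon_*^2+\frac{D^2}{\rho n}.$$

**Proof.** Let $\mu$ be the left side minus $\varepsilon_*^2$. We may assume $\mu>0$. Suppose that $k<n$ and $\ell\|x_k-z\|\le D$. By (10),

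$$\langle F(x_k),x_k-z\rangle\ge\|R(x_k)\|^2-\varepsilon_*^2>0.$$

Thus $F(x_k)\ne0$, and $\gamma_k\ge\rho/(2\ell^2)$ because $\|F(x_k)\|\le\ell\|R(x_k)\|$. It follows that

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2\gamma_k\Big[\Big(1-\frac\rho4\Big)\|R(x_k)\|^2-\varepsilon_*^2\Big]\le\|x_k-z\|^2-\frac{\rho\mu}{\ell^2}.$$

By induction, this holds for all $k<n$. Summing gives $n\rho\mu\le D^2$. $\square$

In the proofs for Algorithms 2 and 3, we normalize $x_0=0$ and $\ell=1$. This is done by using the variable $\ell(x-x_0)$, the operator $L/\ell$ and the mapping $E(Lx_0+\cdot)$. It changes neither $D$ nor the residuals.

**Lemma 7.** *Let $\ell=1$ and $\tau=(1+1/t)^2$. There is a unique $\bar y$ with $\bar y+tF(\bar y)=y$, and Algorithm 2 satisfies*

$$\min_{k<n}\|R(y_k)\|\le\|R(\bar y)\|+\|y-\bar y\|\sqrt{\frac{\tau-1}{\tau^n-1}}.\tag{11}$$

**Proof.** By (9) and $\|L^*\|=1$,

$$\|(I-F)x-(I-F)x'\|^2\le\|x-x'\|^2-\|R(x)-R(x')\|^2.$$

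So the iteration mapping is a strict contraction, and its fixed point equation is $\bar y+tF(\bar y)=y$. Moreover,

$$\tau\|y_{k+1}-\bar y\|^2\le\|y_k-\bar y\|^2-\|R(y_k)-R(\bar y)\|^2.$$

Multiplying by $\tau^k$ and summing yields $\sum_{k<n}\tau^k\|R(y_k)-R(\bar y)\|^2\le\|y-\bar y\|^2$, which implies (11). $\square$

**Theorem 3.** *Assume (N) with $D\ge4\delta>0$. Algorithm 2 with $y=x_0$ and $t=D/\delta$ satisfies*

$$\min_{k<n}\|R(y_k)\|^2\le\frac{\varepsilon_*^2}{1-e^{-n\delta/(3D)}}.$$

**Proof.** Put $s=\|\bar y-z\|$. Since $F(\bar y)=-\bar y/t$, inequality (10) gives

$$\|R(\bar y)\|^2\le\frac{D^2-\|\bar y\|^2-s^2}{2t}+\delta s+\delta^2=\varepsilon_*^2-\frac{\|\bar y\|^2+(D-s)^2}{2t}.$$

Hence $\|R(\bar y)\|^2+\|\bar y\|^2/(2t)\le\varepsilon_*^2$. Also, $2t(\tau-1)=4+2/t\le5$. Applying the Cauchy–Schwarz inequality to (11), and then using $\tau^n-1\ge5(\tau^{n/5}-1)$, we obtain

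$$\min_{k<n}\|R(y_k)\|^2\le\varepsilon_*^2\Big(1+\frac5{\tau^n-1}\Big)\le\frac{\varepsilon_*^2}{1-\tau^{-n/5}}.$$

Finally, $t\ge4$ gives $\log(1+1/t)\ge7/(8t)$, so $\frac15\log\tau\ge1/(3t)$. $\square$

### 3.3. Analysis of Algorithm 3 below the Threshold

A direct search over a net of candidate solutions would be far too expensive. We search over anchors instead, for which a much coarser net suffices.

**Theorem 4.** *If $D\ge4\delta>0$, $0<\theta<1$ and $\varepsilon=\Psi(\theta)$, then $\limsup_{d\to\infty}N_d(\varepsilon)^{1/d}\le1/\theta$.*

**Proof.** Fix $0<\theta_2<\theta_1<\theta$. Take $\alpha,\beta,\sigma,b$ from Lemma 5 for $\theta_1$, and put

$$\eta=\beta/b\in(0,1),\qquad t=D/\alpha-2>2,\qquad\nu=t-2+2\eta>0.$$

We use twice the scalar inequality

$$(s+s')^2\le\frac{s^2}{\eta}+\frac{s'^2}{1-\eta},\tag{12}$$

which is an equality for $(s,s')=(\beta,\sigma)$.

**Step 1.** We estimate $R(\bar y)$ for an arbitrary anchor $y$. Since $\|L^*\|=1$, the formula $|\xi|^2=\|\xi\|^2-\|L^*\xi\|^2$ defines a seminorm on $K$. Write

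$$g=R(\bar y),\quad v=R(z),\quad w=F(z),\quad h=F(\bar y)-w,\quad a=\|w\|.$$

Then $a\le\delta$ and $|v|^2\le\delta^2-a^2$. By (9) and $\bar y=y-tw-th$,

$$|g-v|^2\le\langle h,y-z-tw\rangle-(t+1)\|h\|^2.$$

By (12), we also have $\|g\|^2\le\|w+h\|^2+|v|^2/\eta+|g-v|^2/(1-\eta)$. Combining the two estimates gives

$$(1-\eta)\Big(\|g\|^2-a^2-\frac{|v|^2}\eta\Big)\le\langle h,y-z-\nu w\rangle-(t+\eta)\|h\|^2\le\frac{\|y-z-\nu w\|^2}{4(t+\eta)}.$$

Consequently, if the anchor satisfies

$$\|y-(z+\nu w)\|\le\theta_1(D+\nu a),\tag{13}$$

then

$$\|R(\bar y)\|^2\le\Phi(a):=a^2+\frac{\delta^2-a^2}{\eta}+\frac{\theta_1^2(D+\nu a)^2}{4(t+\eta)(1-\eta)}.$$

**Step 2.** We show that $\Phi\le\Psi(\theta_1)^2$. The number $D+\nu a$ is the sum of $D-(2-\eta)a$ and $(t+\eta)a$, and these are equal at $a=\alpha$. The arithmetic–geometric mean inequality and (12) give, for $0\le a\le\delta$,

$$\Phi(a)\ge(1-\theta_1^2)a^2+\frac{\delta^2-a^2}{\eta}+\frac{\theta_1^2a(D-a)}{1-\eta}\ge\psi_{\theta_1}(a),$$

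with equality throughout at the interior point $\alpha$. Hence $\Phi'(\alpha)=\psi'_{\theta_1}(\alpha)=0$. Since $\Phi'$ is affine and $\Phi'(0)>0$, the maximum of $\Phi$ is $\Phi(\alpha)=\Psi(\theta_1)^2$.

**Step 3.** We choose the anchors. Let $D_j=D(\theta_1/\theta_2)^j$ and fix $J$ with $D_J\ge D+\nu\delta$. For $0\le j\le J$, cover the ball of radius $D_j$ about $0$ by balls of radius $\theta_2D_j$, as in Lemma 3. Let $\mathcal Y$ be the set of all their centers.

The least $j$ with $D_j\ge D+\nu a$ satisfies $\theta_2D_j\le\theta_1(D+\nu a)$. Since $\|z+\nu w\|\le D+\nu a$, some $y\in\mathcal Y$ satisfies (13). For this anchor,

$$\|R(\bar y)\|\le\Psi(\theta_1)<\varepsilon,\qquad\|y-\bar y\|=t\|F(\bar y)\|\le t\varepsilon.$$

By (11), Algorithm 3 succeeds with an $n_0$ that depends neither on $d$ nor on the problem. It uses at most $(J+1)n_0c_0d^{5/2}\theta_2^{-d}$ rounds. Taking $d$th roots and letting $\theta_2\uparrow\theta$ completes the proof. $\square$

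### 3.4. Lower Bounds for All Methods

Let $X=\mathbb R^{d-1}$ and $x_0=0$. We call a mapping $V=(p,q)$ from a subset of $X$ into $X\times\mathbb R$ *admissible* if

$$\|V(x)-V(x')\|^2\le\langle p(x)-p(x'),x-x'\rangle\tag{14}$$

on its domain. This says exactly that $x\mapsto(x,0)-2V(x)$ is nonexpansive. By Lemma 2, every admissible mapping has an admissible extension to $X$.

**Lemma 8.** *Let $V=(p,q)$ be admissible on $X$, with $I-p$ onto. Let $H_1=H_2=X\times\mathbb R$, $A(x,s)=(\kappa x,0)$ and $\ell=\sqrt{2+\kappa^2}$. There is a problem (1) satisfying (A1)–(A4) such that*

$$\|R(x,s)\|^2=\|V(\ell x)\|^2+s^2/2.\tag{15}$$

*Each query is answered by a fixed formula from the values of $V$ at three points determined by the query, called its probes. The probes of $L(x,s)$ all equal $\ell x$. If $\|V(z)\|\le\delta$ for some $\|z\|\le D$, then the problem belongs to $\mathcal P_d$.*

**Proof.** Define

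$$E_\pm(x,s)=\Big(\frac{p(\ell x)}\ell,\;\frac s2\pm\frac{q(\ell x)}\ell\Big),\qquad E_2(\xi)=\kappa E_+(\xi/\kappa).$$

By (14), $I-2E_\pm$ is nonexpansive, so all three mappings are firmly nonexpansive. Choose maximal monotone $B_1,B_2,M$ with

$$J_\lambda^{B_1}=I-E_+,\qquad J_\lambda^{B_2}=I-E_2,\qquad J_r^M=I-E_-.$$

Since $I-p$ is onto, so is $I-E_-$, and $M$ has full domain. As in [26], put $C=H_1$ and $\phi(\xi,\xi')=\max_{w\in M\xi}\langle w,\xi'-\xi\rangle$. Conditions (A1) and (A4) are clear, (A2) follows from monotonicity, and (A3) follows from Remark 1(3). Because $(\xi-J_r^M\xi)/r\in M(J_r^M\xi)$, the point $J_r^M\xi$ satisfies the inequality in Lemma 1. Hence $T_r=J_r^M$.

Adding the squared norms of $E_+(x,s)$, $E_-(x,s)$ and $E_2(\kappa x,0)$ gives (15). The claims about probes follow from the formulas, and the point $(z/\ell,0)$ verifies (N). $\square$

**Theorem 5.** *Let $D,\delta>0$ and $d>6n$. If a deterministic method succeeds within $n$ rounds on all of $\mathcal P_d$, then*

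$$\varepsilon^2\ge\frac{\varepsilon_*^2}{1-(1+2\delta/D)^{-6n}}.$$

**Proof.** Put $m=3n$, $\omega=D/(D+2\delta)$, $h=2\varepsilon_*/\sqrt{1-\omega^{2m}}$ and $\zeta_j=h\omega^{m+1-j}$ for $1\le j\le m+1$. For orthonormal $e_1,\dots,e_m\in X$, define $V$ by

$$(x,0)-2V(x)=\Big(\zeta_1e_1+\sum_{j<m}\langle x,e_j\rangle e_{j+1},\;\langle x,e_m\rangle-h\Big).$$

The right side is nonexpansive, so $V$ is admissible. The linear part of $2(I-p)$ is the identity plus a nilpotent operator, so $I-p$ is onto. For $z=\sum_{j\le m}\zeta_je_j$, we have

$$\|z\|^2=\frac{4\varepsilon_*^2\omega^2}{1-\omega^2}=D^2,\qquad4\|V(z)\|^2=\sum_{j\le m}(\zeta_{j+1}-\zeta_j)^2=\Big(\frac{2\delta}D\Big)^2\|z\|^2=4\delta^2.$$

Thus Lemma 8 gives a problem in $\mathcal P_d$.

We choose the vectors $e_j$ while the method runs. When the $j$th probe $x^j$ is made, take a unit vector $e_j$ orthogonal to $x^1,\dots,x^j,e_1,\dots,e_{j-1}$. This is possible since $\dim X\ge2m$. Then $\langle x^j,e_i\rangle=0$ for all $i\ge j$, so $V(x^j)$ depends only on vectors already chosen, and the answers are consistent. The last coordinate of each $V(x^j)$ is $h/2$. By (15), success requires $\varepsilon\ge h/2$. $\square$

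**Theorem 6.** *If $D\ge4\delta>0$, $d\ge3$, $0<\theta<1$ and $\varepsilon<\Psi(\theta)$, then $N_d^{\rm ran}(\varepsilon)\ge\frac13\theta^{2-d}$.*

**Proof.** Use the notation (6) and write $\Psi=\Psi(\theta)$.

**Step 1.** We construct an admissible mapping of constant norm. Let

$$W=\{(p,q)\in X\times\mathbb R:\|p\|^2+q^2\le\Psi^2,\ q\ge b\},\qquad V_0(x)=P_W(x,\Psi).$$

This mapping is admissible because $P_W$ is firmly nonexpansive. For $x=\varrho e$ with $\varrho\ge0$ and $\|e\|=1$, we have $V_0(x)=(Pe,Q)$, where

$$(P,Q)=\begin{cases}\Psi\,(\varrho,\Psi)\big/\sqrt{\varrho^2+\Psi^2},&\varrho\le\varrho_1,\\(\alpha c,\,b),&\varrho\ge\varrho_1,\end{cases}\qquad\varrho_1=\frac{\Psi\alpha c}{b}.$$

Indeed, in the first case the projection onto the ball already lies in $W$. In the second case, $(x,\Psi)-(\alpha ce,b)$ is a nonnegative combination of the outer normals $(\alpha ce,b)$ and $(0,-1)$. In both cases,

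$$P^2+Q^2=\Psi^2,\qquad0\le P\le\min\{\varrho,\alpha c\},\qquad Q\ge b.$$

Since $\alpha\le b$, we have $\Psi\le2b$. Therefore

$$\varrho_1\le2\alpha c\le(D-2\alpha)c.\tag{16}$$

**Step 2.** We hide an approximate solution in the direction of a unit vector $u$. With $Y_u$ as in Lemma 4, define $V_u=V_0$ on $Y_u$ and $V_u(Du)=(\alpha u,\beta)$. Note that $Du\notin Y_u$ and $\|V_u(Du)\|=\delta$.

To prove admissibility, it remains to check (14) for $Du$ and $x=\varrho e$ with $\langle e,u\rangle\le c$. The right side of (14) minus its left side is

$$\begin{aligned}S&=\big\langle Pe-\alpha u,\;(\varrho-P)e-(D-\alpha)u\big\rangle-(Q-\beta)^2\\&\ge(\alpha c-P)\big((D-\alpha)c-\varrho+P\big)+\sigma^2-(Q-\beta)^2.\end{aligned}$$

Here we replaced $\langle e,u\rangle$, whose coefficient is nonpositive, by $c$. Since $\sigma=b-\beta$ and $Q\ge b$,

$$(Q-\beta)^2-\sigma^2\le Q^2-b^2=(\alpha c-P)(\alpha c+P).$$

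Hence $S\ge(\alpha c-P)\big((D-2\alpha)c-\varrho\big)$. For $\varrho\ge\varrho_1$, the first factor vanishes. For $\varrho\le\varrho_1$, both factors are nonnegative by (16). Thus $S\ge0$.

Extend $V_u=(p_u,q_u)$ admissibly to $X$. By (14), $p_u$ is nonexpansive, so $I-p_u$ is continuous and monotone. The cone $Y_u$ contains the half-space $\{\langle x,u\rangle\le0\}$ and also vectors outside it. So no nonzero linear functional is bounded above on $Y_u$. Since $p_u$ is bounded on $Y_u$, the range of $I-p_u$ lies in no half-space. By Remark 1(3) and Lemma 8, $V_u$ defines a problem in $\mathcal P_d$.

**Step 3.** Run any randomized method for $n$ rounds with the answers computed from $V_0$. Its $3n$ probes do not depend on $u$. By Lemma 4 and Fubini's theorem, there is a $u$ for which the probability that some probe leaves $Y_u$ is at most $\frac32n\theta^{d-2}$.

If no probe leaves $Y_u$, the run on the problem defined by $V_u$ is identical. By (15), every point tested in that run has residual at least $\Psi>\varepsilon$. Success with probability $1/2$ therefore requires $\frac32n\theta^{d-2}\ge\frac12$. $\square$

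**Proof of Theorem 1.** The upper bound in (1) is Theorem 3. The lower bound follows from Theorem 5 and $\log(1+2\delta/D)\le2\delta/D$. For (2), apply Theorem 6 with $\theta'\in(\theta,1)$ and let $\theta'\downarrow\theta$. Together with Theorem 4, this also gives both limits. $\square$

**Remark 2.** Algorithm 1 uses none of $\|A\|$, $D$, $\delta$. By Theorem 2, its best residual tends to a limit of at most $(1-\rho/4)^{-1/2}\varepsilon_*$, which is arbitrarily close to the threshold for small $\rho$. With $\rho=1$, it reaches any $\varepsilon\ge\sqrt2\,\varepsilon_*$ in $\lceil4D^2/\varepsilon^2\rceil$ rounds. Since $\Lambda\ge\delta D/\varepsilon^2$, this order is optimal for deterministic methods in high dimension.

**Remark 3.** The barrier is absent in two special cases.

(1) If the three resolvents are metric projections, then $f$ is convex with $\ell^2$-Lipschitz gradient $F$. The gradient method then gives $\|R(x_n)\|^2\le\delta^2+D^2/n$.

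(2) If there is a single inclusion and $L=I$, take $y=x_0=0$ in Lemma 7. Monotonicity gives $\langle\bar y+tR(z),\bar y-z\rangle\le0$. Hence $\|R(\bar y)\|=\|\bar y\|/t\le\delta+D/t$.

## 4. Applications to Inexact Resolvents, Fixed Points and Split Convex Optimization

We first consider a consistent problem solved in finite precision.

**Corollary 1.** *Let $D\ge4\delta>0$. Suppose that (1) has a solution $z$ with $\ell\|z-x_0\|\le D$, and that each round returns $E(\xi)$ with an arbitrary error of norm at most $\delta$.*

*(1) Algorithm 1, run with the returned vectors in place of $R(x_k)$, satisfies*

$$\min_{k<n}\|R(x_k)\|\le\delta+\Big(\frac{\varepsilon_*^2+D^2/(\rho n)}{1-\rho/4}\Big)^{1/2}.$$

*(2) Let $d\ge3$, $0<\varepsilon<\varepsilon_*-\delta$ and $\Psi(\theta)=\varepsilon+\delta$. A method that reaches true residual $\varepsilon$ with probability at least $1/2$, for all such problems on $\mathbb R^d$ and all such errors, needs at least $\frac13\theta^{2-d}$ rounds.*

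**Proof.** (1) Let $g_k$ be the returned vector. Lemma 6 applies with $g=g_k$, $v=g_k-R(x_k)$ and $\xi=L(x_k-z)$. The proof of Theorem 2 then bounds $\min_{k<n}\|g_k\|$, and $\|R(x_k)\|\le\|g_k\|+\delta$.

(2) Take a problem constructed in Theorem 6, with its point $z$ from (N). Subtracting a constant preserves firm nonexpansiveness and the surjectivity used in Lemma 8. So $E-R(z)$ belongs to a consistent problem (1) with solution $z$, and $E$ is an inexact oracle for it with error at most $\delta$. A point of residual $\varepsilon$ for the new problem has residual at most $\varepsilon+\delta$ for the old one. The bound now follows as in Theorem 1(2). $\square$

Next, for nonexpansive mappings $S_1,S_2$ of a Hilbert space $H$, put

$$m(x)=\Big(\tfrac12\|x-S_1x\|^2+\tfrac12\|x-S_2x\|^2\Big)^{1/2}.$$

**Corollary 2.** *Suppose that $m(z)\le\Delta$ for some $z$ with $\|z-x_0\|\le D$, where $D\ge2\Delta>0$. If $\varepsilon>\sqrt{\Delta(2D+\Delta)}$, a point with $m(x)\le\varepsilon$ can be found with a number of evaluations independent of $H$. If $\Delta<\varepsilon<\sqrt{\Delta(2D+\Delta)}$ and $H=\mathbb R^d$ with $d\ge3$, then success with probability $1/2$ requires, in the worst case, at least*

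$$\frac13\Big(\frac{2\Delta D}{\varepsilon^2-\Delta^2}\Big)^{(d-2)/2}$$

*rounds, each of which evaluates both mappings once.*

**Proof.** Give $H\times H$ one half of its usual inner product. Let $Lx=(x,x)$ and $E=\frac12(I-S_1)\times\frac12(I-S_2)$. Then $\ell=1$ and $\|R\|=m/2$, so Theorem 3 applies with $\delta=\Delta/2$.

For the lower bound, take $S_1=I-2E_+$ and $S_2=I-2E_-$, with $E_\pm$ as in Lemma 8 but with $\ell=1$. Then $\|R(x,s)\|^2=\|V(x)\|^2+s^2/4$. The proof of Theorem 6 applies, and (5) gives the stated bound. $\square$

Finally, the *split convex optimization problem* asks for a minimizer $x$ of a convex function $h$ such that $Ax$ minimizes a convex function $l$. The barrier appears already for $h=0$. In this case, with $\lambda=1$, the residual is $R(x)=Ax-J_1^{\partial l}Ax$, and Theorems 2 and 3 apply with $L=A$. The next theorem shows that their threshold is exact for subdifferentials as well.

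**Theorem 7.** *Let $D,\delta>0$, $d\ge2$ and $0<\varepsilon<\varepsilon_*$. Let $A:\mathbb R^d\to\mathbb R^d\times\mathbb R$ be given by $Ax=(x,0)$. Suppose that a method succeeds within $n$ evaluations of $J_1^{\partial l}$, with probability at least $1/2$, for every Lipschitz convex $l$ with $\min_{\|z\|\le D}\|R(z)\|\le\delta$. Then $n\ge(\varepsilon_*/\varepsilon)^{d-1}$.*

**Proof.** Put $\theta=\varepsilon/\varepsilon_*$ and $\alpha=\delta D/(D+2\delta)$, and define $\beta,\sigma,b,c$ by (6). Equality in (8) gives $b>\theta\varepsilon_*=\varepsilon$. For a unit vector $u\in\mathbb R^d$, define

$$\chi(s)=\max\{\beta(s+b),\,b(s+b)\},\qquad n_u(x)=\max\{\langle e,x\rangle:\|e\|\le1,\ \langle e,u\rangle\le c\},$$

$$l_0(x,s)=\alpha c\|x\|+\chi(s),\qquad l_u(x,s)=\max\big\{\alpha c\,n_u(x)+\chi(s),\ \alpha\langle u,x\rangle+\beta(s+b)\big\}.$$

These functions are convex and Lipschitz.

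At the point $((D-\alpha)u,-\beta)$, the two terms defining $l_u$ are $c^2\alpha(D-\alpha)+b\sigma$ and $\alpha(D-\alpha)+\beta\sigma$. They are equal by (6). Hence $(\alpha u,\beta)$ is a subgradient of $l_u$ there. This means that $R(Du)=(\alpha u,\beta)$, which has norm $\delta$.

Now let $x\in Y_u$ and $(x',s')=J_1^{\partial l_0}(x,s)$. Then $x'$ and $e=(x-x')/(\alpha c)$ are nonnegative multiples of $x$, with $\|e\|\le1$ and $\langle e,x'\rangle=\|x'\|$. Thus $\langle e,u\rangle\le c$, $n_u(x')=\|x'\|$ and $e\in\partial n_u(x')$. Since $x'\in Y_u$, the first term defining $l_u$ attains the maximum at $(x',s')$. Therefore $(x-x',s-s')\in\partial l_u(x',s')$, and the resolvents of $\partial l_u$ and $\partial l_0$ agree on $Y_u\times\mathbb R$.

For $s=0$, we have $s'=-b$, because $b\in\partial\chi(-b)$. So $\|R(x)\|\ge b>\varepsilon$ on $Y_u$. As in Step 3 of Theorem 6, there is a $u$ for which the success probability is at most $\frac n2\theta^{d-1}$. This proves the claim. $\square$

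## 5. Examples

**Example 1.** This example shows where the exponential cost comes from. Let $h:X\to\mathbb R$ be any $1$-Lipschitz function and let $0<\mu<1$. The mapping

$$V(x)=\big(\mu x,\ \sqrt{\mu(1-\mu)}\,h(x)\big)$$

is admissible, so Lemma 8 turns it into a problem (1). If $h$ has a zero in the ball of radius $D$, then (N) holds with $\delta=\mu D$. A point of residual $\theta\sqrt{\delta D}$ then yields a point where $|h|\le\theta D/\sqrt{1-\mu}$. Thus, at the scale $\sqrt{\delta D}$, the noisy problem contains the search for a zero of an arbitrary Lipschitz function.

**Example 2.** Let $D=1$, $\delta=10^{-6}$ and $d=2^{12}$, the signal length used in [5]. Then $\varepsilon_*\approx10^{-3}$. Table 1 evaluates the bounds of Theorem 1, using (5). The entries are proved worst-case bounds, not results of experiments.

**Table 1.** The cost on the two sides of the threshold.

| Target residual $\varepsilon$ | Number of rounds |
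|---|---|
| $1.1\times10^{-3}$ | fewer than $5.3\times10^{6}$ suffice |
| $0.9\times10^{-3}$ | more than $10^{186}$ are necessary |

## 6. Conclusions

For $D\ge4\delta>0$, the number $\sqrt{\delta(D+\delta)}$ is the infimum of the residuals that resolvent methods can guarantee for the noisy problem SMVIEP at a cost independent of the dimension. A self-adaptive step size comes arbitrarily close to this limit without the operator norm or the noise level. Below the limit, no choice of step sizes, inertia, anchoring or randomization avoids an exponential worst-case cost, and the base of that exponential is determined by (4).

These results concern residuals and make no claim about convergence of the iterates. We have not determined the optimal randomized cost above the threshold, the cost at $\varepsilon=\varepsilon_*$, or the exact exponential base within the class of subdifferentials.

## References

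1. Blum, E.; Oettli, W. From optimization and variational inequalities to equilibrium problems. *Math. Stud.* **1994**, *63*, 123–145.
2. Moudafi, A. Split monotone variational inclusions. *J. Optim. Theory Appl.* **2011**, *150*, 275–283.
3. Byrne, C.; Censor, Y.; Gibali, A.; Reich, S. The split common null point problem. *J. Nonlinear Convex Anal.* **2012**, *13*, 759–775.
4. Censor, Y.; Elfving, T. A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **1994**, *8*, 221–239.
5. Tang, Y.; Cho, Y.J. Convergence theorems for common solutions of split variational inclusion and systems of equilibrium problems. *Mathematics* **2019**, *7*, 255.
6. Polyak, B.T. Minimization of unsmooth functionals. *USSR Comput. Math. Math. Phys.* **1969**, *9*, 14–29.
7. López, G.; Martín-Márquez, V.; Wang, F.; Xu, H.K. Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Probl.* **2012**, *28*, 085004.
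8. Byrne, C. Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Probl.* **2002**, *18*, 441–453.
9. Censor, Y.; Zaknoon, M. Algorithms and convergence results of projection methods for inconsistent feasibility problems: A review. *Pure Appl. Funct. Anal.* **2018**, *3*, 565–586.
10. Park, J.; Ryu, E.K. Exact optimal accelerated complexity for fixed-point iterations. In *Proceedings of ICML*, 2022.
11. Park, J.; Ryu, E.K. Accelerated infeasibility detection of constrained optimization and fixed-point iterations. In *Proceedings of ICML*, 2023.
12. Jang, U.; Ryu, E.K. Higher-order derivatives do not accelerate the computation of fixed points. arXiv:2607.05947, 2026.
13. Rockafellar, R.T. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.* **1976**, *14*, 877–898.
14. Zarantonello, E.H. Projections on convex sets in Hilbert space and spectral theory. In *Contributions to Nonlinear Functional Analysis*; Academic Press, 1971.
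15. Bruck, R.E. On the convex approximation property and the asymptotic behavior of nonlinear contractions in Banach spaces. *Isr. J. Math.* **1981**, *38*, 304–314.
16. Nemirovski, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley, 1983.
17. Singer, Y.; Vondrák, J. Information-theoretic lower bounds for convex optimization with erroneous oracles. In *Advances in Neural Information Processing Systems*, 2015.
18. Risteski, A.; Li, Y. Algorithms and matching lower bounds for approximately-convex optimization. In *Advances in Neural Information Processing Systems*, 2016.
19. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer, 2017.
20. Rockafellar, R.T.; Wets, R.J.-B. *Variational Analysis*; Springer, 1998.
21. Combettes, P.L.; Hirstoaga, S.A. Equilibrium programming in Hilbert spaces. *J. Nonlinear Convex Anal.* **2005**, *6*, 117–136.
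22. Kirszbraun, M.D. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.* **1934**, *22*, 77–108.
23. Rogers, C.A. Covering a sphere with spheres. *Mathematika* **1963**, *10*, 157–164.
24. Browder, F.E. Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. *Arch. Ration. Mech. Anal.* **1967**, *24*, 82–90.
25. Halpern, B. Fixed points of nonexpanding maps. *Bull. Am. Math. Soc.* **1967**, *73*, 957–961.
26. Aoyama, K.; Kimura, Y.; Takahashi, W. Maximal monotone operators and maximal monotone functions for equilibrium problems. *J. Convex Anal.* **2008**, *15*, 395–409.
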